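# The inner accuracy required by quasistatic dynamics for mean-field two-player zero-sum games

Claude

*Autonomous unpublished manuscript*

## Abstract

The quasistatic Wasserstein gradient flow of Ma and Ying finds the entropy-regularized equilibrium of a zero-sum game at every inverse temperature $\beta$, provided that one player always responds exactly. We study how much error this response may contain. For smooth $1$-Lipschitz payoffs on the $d$-dimensional torus and large $\beta$, we show that the worst-case tolerance in total variation lies between $\beta^{-d-20}$ and $\beta^{-d+o(1)}$. Arbitrary time-dependent errors of size $\delta\le\beta^{-d-20}$ leave the slow player with a long-time error $O(\beta^7\delta)$, from every initialization. The usual log-Sobolev argument gives $e^{O(\beta)}\delta$. Conversely, for each large $\beta$ we construct a game in which adversarial errors of size $\beta^{-d+\epsilon}$ repeatedly drive the flow a constant distance from the equilibrium. In this game the fast player's own response amplifies the error through a cascade of Brownian pumps.

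## 1 Introduction

Zero-sum games with nonconvex-nonconcave payoffs arise in generative modeling and adversarial training. They need not have pure equilibria, so one looks for a mixed Nash equilibrium, that is, a saddle point of
$$E(p,q)=\iint K(x,y)\,p(dx)\,q(dy)$$
over probability distributions. Adding entropy with a small weight $\beta^{-1}$ makes the equilibrium unique and leads to algorithms based on Langevin dynamics.

Ma and Ying (2022) proposed the quasistatic Wasserstein gradient flow (QSWGF). The distribution $p_t$ follows a Wasserstein gradient flow, while $q_t$ is the exact regularized best response $q[p_t]$. They proved convergence for every $\beta$. An implementation can only approximate $q[p_t]$, and their algorithm does so with an inner sampling loop. This raises the question of how far the hypothesis $q_t=q[p_t]$ can be weakened.

The standard estimate is pessimistic. It divides the inner error by a power of a log-Sobolev constant, which can be exponentially small in $\beta$, and so it asks for exponential accuracy. On the other hand, a constant perturbation of size $\delta$ in a potential changes its Gibbs distribution by only $O(\beta\delta)$. This suggests that a fixed power of $\beta$ might suffice in all dimensions. We show that on the torus $\mathbb T^d$ the required accuracy is a power of $\beta$ whose exponent is $d$, up to an absolute additive constant.

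Our two contributions are the following. Both concern fixed $d$ and large $\beta$.

1. For smooth payoffs that are $1$-Lipschitz in $x$, inner errors $\delta\le\beta^{-d-20}$ cause a long-time error of at most $C\beta^7\delta$ in $p_t$. The result is global and needs no assumption on the energy landscape.

2. Errors of size $\beta^{-d+\epsilon}$ can destroy convergence, for a smooth $1$-Lipschitz payoff depending on $\beta$, even when $p_0$ is the equilibrium strategy. For $d\ge2$, errors of size $\beta^{-d+1+\epsilon}$ can produce a constant duality gap. If $k$ derivatives of the payoff are bounded, errors of size $\beta^{-d/k+\epsilon}$ can still destroy convergence.

## 2 Related work

Mean-field methods for mixed equilibria were developed by Hsieh et al. (2019) and Domingo-Enrich et al. (2020). The QSWGF is a mean-field Langevin dynamics with a convex energy, and such dynamics converge exponentially (Chizat, 2022; Nitanda et al., 2022). Lu (2023) replaced the quasistatic limit by a finite ratio of time scales; see also An and Lu (2025). The closest estimate to our first result is inequality (4.5) in the arXiv version of Lu (2023). Combined with a log-Sobolev inequality, it bounds the effect of an inexact response, with a worst-case factor $e^{O(\beta)}$. The error bounds of Suzuki et al. (2023) also depend on the log-Sobolev constant. We know of no earlier polynomial bound for inexact responses, and of no earlier lower bound on the accuracy they require.

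For descent-ascent with a single time scale, Wang and Chizat (2026) and Seo et al. (2026) proved local stability, and Mourrat and Pillaud-Vivien (2026) constructed oscillating solutions on $\mathbb R^2$. In our examples, by contrast, the fast player is close to its best response at all times.

That oscillating forces can produce a net current is the classical ratchet effect (Parrondo, 1998; Reimann, 2002). Saloff-Coste and Zúñiga (2010, Section 4.2) give a related instability for alternating reversible Markov kernels. Prescribing a density and solving for the potential is also a known device (Martínez et al., 2016). Our construction adds a cascade through the best response, which nearly squares the error size needed by a single pump.

The upper bound uses several known ideas:

- the conserved energy of a diffusion bridge (Conforti, 2019);
- pointwise Duhamel bounds for gradient perturbations (Bogdan and Jakubowski, 2007);
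- evolution variational inequalities (Ambrosio et al., 2008);
- weighted $H^{-1}$ norms as a way to exploit linear convexity (Wang and Chizat, 2026).

Here the $H^{-1}$ weight moves in time and need not be near equilibrium.

## 3 The inexact quasistatic dynamics

Let $\Omega=\mathbb T^d=(\mathbb R/\mathbb Z)^d$, $K\in C^\infty(\Omega\times\Omega)$ and $S(p)=\int p\log p$. We identify distributions with their densities and write $\|\cdot\|_1$ for the $L^1$, or total variation, norm. The regularized game is
$$\min_p\max_q\ E(p,q)+\beta^{-1}S(p)-\beta^{-1}S(q).\tag{1}$$
Put $U(x,q)=\int K(x,y)q(dy)$ and $V(y,p)=\int K(x,y)p(dx)$. The best response to $p$ is $q[p]\propto e^{\beta V(\cdot,p)}$. The game has a unique equilibrium $(p^*,q^*)$, characterized by $q^*=q[p^*]$ and $p^*\propto e^{-\beta U(\cdot,q^*)}$ (Domingo-Enrich et al., 2020).

**Definition.** A *$\delta$-inexact trajectory* consists of a measurable path of distributions $q_t$ and a solution $p_t$, started from any distribution, of
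$$\partial_tp_t=\nabla\cdot\big(p_t\nabla U(\cdot,q_t)\big)+\beta^{-1}\Delta p_t,\qquad\text{where }\ \|q_t-q[p_t]\|_1\le\delta\ \text{ for all }t.\tag{2}$$

By Pinsker's inequality, the constraint holds whenever $q_t$ solves the inner maximization in (1) to within $\delta^2/(2\beta)$. The case $\delta=0$ is the QSWGF. In that case Ma and Ying (2022, Theorem 5) prove that a unique solution exists from every $p_0$ and converges weakly to $(p^*,q^*)$.

It is convenient to rescale. Given $\ell>0$, multiply $x$ by $\ell$ and time by $\ell^2/\beta$. Then $x$ lies in $X_\ell=(\mathbb R/\ell\mathbb Z)^d$, and with $\tilde K(x,y)=\beta K(x/\ell,y)$ we have
$$\partial_tp_t=\Delta p_t+\nabla\cdot(p_t\nabla\Phi_t),\qquad \Phi_t=\int\tilde K(\cdot,y)q_t(dy),\qquad q[p]\propto e^{\int\tilde K(x,\cdot)p(dx)}.\tag{3}$$
Distances in $L^1$ are unchanged. Define
$$\Phi[p]=\int\tilde K(\cdot,y)\,q[p](dy),\qquad \mathcal F(p)=\log\int e^{\int\tilde K(x,y)p(dx)}dy+S(p),$$
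and set $\mu[p]=\log p+\Phi[p]$ and $\mathcal E(p)=\mathcal F(p)-\mathcal F(p^*)$. We write $W_1$ for the Wasserstein distance on $X_\ell$, and $\operatorname{osc}f=\sup f-\inf f$.

**Proposition 1.** *Let $|\nabla_xK|\le1$ and $\ell=\beta$.*

*(i) For smooth positive densities $p,p'$,*
$$\mathcal F(p')\ge\mathcal F(p)+\int\mu[p](p'-p)+\tfrac12\|p'-p\|_1^2 .$$
*Consequently $\frac12\|p-p^*\|_1^2\le\mathcal E(p)\le(\operatorname{osc}\mu[p])^2$.*

*(ii) $\|\nabla\Phi[p]-\nabla\Phi[p']\|_\infty\le\|q[p]-q[p']\|_1\le W_1(p,p')\le\sqrt d\,\beta\|p-p'\|_1$.*

*(iii) Along a $\delta$-inexact trajectory, for $0<s\le t\le s+\beta$,*
$$\mathcal F(p_t)+\frac{W_1(p_s,p_t)^2}{2\beta}\le\mathcal F(p_s)+\frac{\beta\delta^2}2 .$$

Part (iii) allows the errors to inject free energy at rate $\delta^2$. Relaxation may take time $e^{c\beta}$, so this estimate alone does not control polynomially small errors.

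## 4 Convergence analysis

**Theorem 1 (sufficient accuracy).** *For every $d\ge1$ there are $C,\beta_0$ with the following property. Let $K$ be smooth with $|\nabla_xK|\le1$, let $\beta\ge\beta_0$, and let $0<\delta\le\beta^{-d-20}$. Then every $\delta$-inexact trajectory satisfies*
$$\limsup_{t\to\infty}\|p_t-p^*\|_1\le C\beta^7\delta,\qquad\limsup_{t\to\infty}\|q_t-q^*\|_1\le C\beta^8\delta .$$

**Remark 1.** The exponents $7$ and $8$ do not depend on $d$, and no bound on higher derivatives of $K$ is used. The theorem concerns the long-time error. It does not shorten the relaxation time.

**Proof sketch.** The full proof is in Appendix B. We work on $X_\beta$ with $\beta$ large. Constants depend only on $d$ unless stated otherwise.

The log-Sobolev inequality is replaced by the following estimate. It says that a potential flow is nowhere much larger than its sources, however small the weight becomes.

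**Lemma 1.** *Let $\omega>0$ and a vector field $b$ satisfy $|\nabla\log\omega|,|b|\le A$ on $X_\beta$. Then every smooth $\psi$ satisfies*
$$\|\omega\nabla\psi\|_\infty\le C(d,A)\big(\|\nabla\cdot(\omega\nabla\psi)\|_1+\|\omega(\Delta\psi+b\cdot\nabla\psi)\|_\infty\big).$$

Integrating this bound costs the volume $\beta^d$. This is the only way in which $d$ enters the exponent.

Let $T_*=e^{C_*\beta}$, with $C_*$ fixed in Appendix B.1. A *$\rho$-stretch* is a time interval that starts at time $\beta$ or later, has length $T\le T_*$, and on which $p_t$ stays within $W_1$-distance $\rho$ of its starting value. Shift such an interval to $[0,T]$. Let $\bar p_t$ solve the linear equation in (3) from $p_0$ with the frozen potential $\Phi[p_0]$. Although $T$ may be exponentially large, the two solutions stay close pointwise.

**Lemma 2.** *There are $c,C>0$ such that, if $\delta\le\rho\le c\beta^{-d-2}$, then $|p_t/\bar p_t-1|\le C\beta^3\rho$ on every $\rho$-stretch.*

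We then use $\bar p_t$ as the weight of an $H^{-1}$ norm. This shows that moving a distance $\rho$ lowers the free energy, however slow the motion is.

**Lemma 3.** *There are $c_0,C_0>0$ such that, if $C_0\beta^4\delta\le\rho\le\beta^{-d-15}/C_0$, then on every $\rho$-stretch*
$$\mathcal F(p_T)\le\mathcal F(p_0)+c_0\beta^{-4}\rho\,\big(\rho-2W_1(p_0,p_T)\big).$$

A trajectory therefore either moves and loses free energy, or stays in place for time $T_*$. In the second case the frozen dynamics equilibrates, which forces $p_T$ to be near $p^*$.

## 5 The lower bound

Let $\|K\|_{C^k}=\max_{j\le k}\sup|\nabla^jK|$, with derivatives in both variables. The Nikaidô–Isoda error, or duality gap, is
$$\mathrm{NI}(p,q)=\sup_{q'}E(p,q')-\inf_{p'}E(p',q).$$

**Theorem 2 (main theorem).** *Fix integers $d,k\ge1$ and $\epsilon>0$. The following hold for all sufficiently large $\beta$.*

*(a) Let $\delta=\beta^{-d/k+\epsilon}$. There are a smooth $K$ with $\|K\|_{C^k}\le1$ and a $\delta$-inexact trajectory with $p_0=p^*$ such that*
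$$\limsup_{t\to\infty}\|p_t-p^*\|_1\ge1 .$$

*(b) Let $d\ge2$ and $\delta=\beta^{-d+1+\epsilon}$. There are a smooth $K$ with $\|K\|_{C^1}\le1$ and a $\delta$-inexact trajectory with $p_0=p^*$ such that*
$$\limsup_{t\to\infty}\ \inf_q\mathrm{NI}(p_t,q)\ge c(d,\epsilon)>0 .$$

*In both cases $|q_t/q[p_t]-1|\le\delta$ pointwise, and the stated lower bound is first reached within a time polynomial in $\beta$.*

For comparison with (b), the exact flow has limiting gap $O(\beta^{-1}\log\beta)$ when $\|K\|_{C^1}\le1$ (Ma and Ying, 2022, Theorem 6).

Define the *tolerance* $\delta_*(\beta)$ as the supremum of those $\delta$ for which $\limsup_t\|p_t-p^*\|_1\le\frac12$ holds for all smooth $K$ with $\|K\|_{C^1}\le1$ and all $\delta$-inexact trajectories. Theorem 1 and Theorem 2(a) with $k=1$ give the following.

**Corollary 3.** *For fixed $d$, as $\beta\to\infty$,*
$$\beta^{-d-20}\le\delta_*(\beta)\le\beta^{-d+o(1)} .$$

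**Proof sketch for Theorem 2.** The full proof is in Appendix C. The building block is an explicit solution of the one-dimensional Fokker–Planck equation, which we call a *pump*. It consists of two reservoirs joined by a channel of negligible mass containing $n$ blocks. Oscillations of amplitude $a$ in the channel potential change the logarithm of the ratio of the reservoir masses by about $na^2$. Winding the channel around the torus makes room for $n\approx\beta^{d/k}$ blocks. A single pump thus needs an input of size $n^{-1/2}$.

The game allows smaller inputs. We choose $K$ so that $q[p]$ measures the imbalance between the reservoirs of one pump and turns it into a potential in the channel of another, slower pump. Amplitudes then follow the rule $a\mapsto na^2$. If the first amplitude is $n^{-1+\epsilon}$, the following ones are $n^{-1+2\epsilon}$, $n^{-1+4\epsilon}$, and so on, and a bounded number of stages gives an effect of order one. The inner error only has to supply the inputs of the first stage and the second-order remainders of the others.

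## 6 Discussion

On the torus, the exact response in the QSWGF can be replaced by a polynomially accurate one at a polynomial cost in the long-time error. The degree of the required accuracy must grow with the dimension. For Lipschitz payoffs we determined it up to the additive constant $20$, which we have not optimized. For $k\ge2$ we do not know whether the leading term $d/k$ in Theorem 2(a) is optimal.

The lower bound is a worst-case statement: the payoff depends on $\beta$ and the errors are chosen adversarially. It applies to every guarantee that uses only a uniform bound on the inner error. It does not show that the warm-started Langevin loop of Ma and Ying produces such errors. Any proof that their algorithm succeeds with a dimension-free power of accuracy must use more about that loop than the size of its error.

## A Proofs for Section 3

The potential $\Phi_t$ is smooth in $x$, uniformly in $t$. Hence for $t>0$ the density $p_t$ is positive, smooth in $x$ and locally Lipschitz in $t$. Differential identities below hold for almost every time.

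**Proof of Proposition 1.** (i) The first term of $\mathcal F$ is convex by Hölder's inequality and has first variation $\Phi[p]$ (Ma and Ying, 2022, Propositions 3 and 4). The Bregman divergence of $S$ is $\mathrm{KL}(p'|p)\ge\frac12\|p'-p\|_1^2$. This proves the first inequality. Applying it with base point $p^*$, where $\mu[p^*]$ is constant, gives the lower bound on $\mathcal E$. Applying it with $p'=p^*$ gives the upper bound.

(ii) We have $|\nabla_x\tilde K|\le1$, which gives the first inequality. It also shows that $f(y)=\int\tilde K(x,y)(p'-p)(dx)$ satisfies $|f|\le W_1(p,p')$. Along the segment from $p$ to $p'$, the response $q$ has derivative $q\,(f-\int fq)$, whose $L^1$ norm is at most $\|f\|_\infty$. The last inequality follows from the diameter of $X_\beta$.

(iii) Let $v_t=\nabla(\log p_t+\Phi_t)$. Then $\partial_tp_t=\nabla\cdot(p_tv_t)$ and $|v_t-\nabla\mu[p_t]|\le\delta$, so
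$$\frac d{dt}\mathcal F(p_t)=-\int p_t\,v_t\cdot\nabla\mu[p_t]\le-\frac12\int p_t|v_t|^2+\frac{\delta^2}2 .$$
Integrate in time and use $W_1(p_s,p_t)^2\le(t-s)\int_s^t\!\int p|v|^2$. ∎

## B Proof of Theorem 1

Throughout this appendix $\ell=\beta$, and $\lesssim$ hides constants depending only on $d$.

### B.1 Preliminary estimates

We use the following standard facts. Let $B$ be a unit ball with center $x_0$, and let $a$ and $b$ be bounded. The constants depend on these bounds.

- **(E1)** $|\nabla\psi(x_0)|\lesssim\|\nabla\psi\|_{L^2(B)}+\|\Delta\psi+b\cdot\nabla\psi\|_{L^\infty(B)}$.
- **(E2)** If $g>0$ and $\Delta g+b\cdot\nabla g=ag$ in $B$, then $|\nabla g(x_0)|\lesssim g(x_0)$.
- **(G)** For time lags $t\le1$, the transition density of $\Delta+b(t,x)\cdot\nabla$ on $\mathbb R^d$ lies between $C^{-1}t^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$.

The first two combine local boundedness, Harnack's inequality and interior $W^{2,r}$ estimates (Gilbarg and Trudinger, 2001, Theorems 8.17, 8.20, 9.11) with the Poincaré and Sobolev inequalities. The third is due to Aronson (1968).

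Periodize (G) and chain it along $O(\beta)$ unit balls. For drifts bounded by $1$, the transition density on $X_\beta$ is then at most $C\max(1,t^{-d/2})$, and it is at least $e^{-C\beta}$ for $t\ge\beta/4$. In particular $e^{-C\beta}\le p_t\le C$ on every stretch.

Let $\Phi^\circ$ be smooth with $|\nabla\Phi^\circ|\le1$. Put $\pi\propto e^{-\Phi^\circ}$ and $L=\Delta-\nabla\Phi^\circ\cdot\nabla$, and let $\kappa_t(x,y)$ be the symmetric kernel of $e^{tL}$ with respect to $\pi$. Since $|\log\pi|\lesssim\beta$,
$$\kappa_t\le e^{C\beta}\max(1,t^{-d/2})\quad(t>0),\qquad\kappa_t\ge e^{-C\beta}\quad(t\ge\beta/4).\tag{4}$$
By Doeblin's argument, we can fix $C_*=C_*(d)$ so that $T_*=e^{C_*\beta}$ satisfies
$$\|\kappa_{T_*}-1\|_\infty\le e^{-\beta}.\tag{5}$$

Suppose that $g_s,h_s>0$ solve $\partial_sg=Lg$ and $\partial_sh=-Lh$, and that $\nu_s=g_sh_s\pi$ has mass one. The mass does not depend on $s$. Symmetry of $L$ and the identity $L(g\log g)=(1+\log g)Lg+|\nabla g|^2/g$ give
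$$\frac d{ds}\int\nu_s\log h_s=I_h(s),\qquad\frac d{ds}\int\nu_s\log g_s=-I_g(s),\tag{6}$$
where $I_h=\int\nu_s|\nabla\log h_s|^2$ and $I_g=\int\nu_s|\nabla\log g_s|^2$.

**Lemma 4.** *For $t\ge\beta$ we have $|\partial_t\log\kappa_t|\lesssim\beta/t$ and $|\nabla_x\log\kappa_t|\lesssim1$. The same bounds hold for $e^{tL}g$ whenever $g>0$.*

*Proof.* Take $g_s=\kappa_s(x,\cdot)$ and $h_s=\kappa_{t-s}(\cdot,y)/\kappa_t(x,y)$. For each $s\in(0,t)$,
$$\partial_t\log\kappa_t(x,y)=\int(Lg_s)h_s\pi=-\int\nu_s\,\nabla\log g_s\cdot\nabla\log h_s .$$
By (4) and (6), the integrals of $I_g$ and $I_h$ over $[t/4,3t/4]$ are $O(\beta)$. Averaging the identity over this interval gives the first bound. Thus $L\kappa_t=a\kappa_t$ with $|a|\lesssim1$, and (E2) gives the second. Both bounds pass to positive mixtures. ∎

### B.2 Proof of Lemma 1

Constants in this proof may also depend on $A$. Let $N_1$ and $N_\infty$ be the two norms on the right side. Let $Q=\|\omega\nabla\psi\|_\infty$ be attained at $x_0$, and let $B$ be the unit ball around $x_0$. On $B$ the weight is comparable to $\omega(x_0)$, so $\operatorname{osc}_B\psi\lesssim Q/\omega(x_0)$.

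Let $\hat\psi$ be $\psi-\inf_B\psi$ truncated to the range $[0,\operatorname{osc}_B\psi]$. Then
$$\int_B\omega|\nabla\psi|^2\le\int\omega\nabla\psi\cdot\nabla\hat\psi=-\int\hat\psi\,\nabla\cdot(\omega\nabla\psi)\lesssim\frac{QN_1}{\omega(x_0)} .$$
Multiplying (E1) by $\omega(x_0)$ now gives $Q\lesssim\sqrt{QN_1}+N_\infty$. Hence $Q\lesssim N_1+N_\infty$. ∎

### B.3 Proof of Lemma 2

Take $\Phi^\circ=\Phi[p_0]$ and write
$$\phi_t=\Phi_t-\Phi^\circ,\qquad\bar p_t=g_t\pi,\qquad p_t=(1+u_t)\bar p_t,\qquad\bar u=\sup_{t\le T}\|u_t\|_\infty .$$
Proposition 1(ii) gives $|\nabla\phi_t|\le\rho+\delta\le2\rho$. The maximum principle gives $|\log g_t|\lesssim\beta$, and in particular $\bar u<\infty$.

Fix $t\le T$ and $y$. Put $h_s=\kappa_{t-s}(\cdot,y)/g_t(y)$, so that $\nu_s=\bar p_sh_s$ has mass one. Differentiating $\int p_sh_s$ in $s$ yields
$$u_t(y)=-\int_0^t\!\!\int(1+u_s)\,\bar p_s\,\nabla\phi_s\cdot\nabla h_s\,dx\,ds.\tag{7}$$
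Jensen's inequality gives $\int\nu_0\log h_0\ge0$. Together with (4) and (6), this shows that
$$\int_0^tI_g\lesssim\beta,\qquad\int_0^{t-r}I_h\lesssim\beta+\log_+(1/r)\quad(0<r\le t).\tag{8}$$

First consider times $s\notin[\beta,t-\beta]$. We use $\int\bar p_s|\nabla h_s|\le\sqrt{I_h(s)}$, Cauchy–Schwarz and (8). The set $\{r\le t-s\le2r\}$ contributes $O\big(\sqrt{r(\beta+\log_+(1/r))}\big)$ to $\int\sqrt{I_h}\,ds$, and the sum over $r=2^{-j}\beta$ is $O(\beta)$. The remaining initial interval also contributes $O(\beta)$. These times therefore contribute $O(\beta\rho(1+\bar u))$ to (7).

Now let $s\in[\beta,t-\beta]$, and set $a(s)=\beta/(t-s)+\sqrt{I_g(s)I_h(s)}$. By (8) and $t\le T_*$, the integral of $a$ over this interval is $O(\beta^2)$. We have
$$\nabla\cdot(\bar p_s\nabla h_s)=\bar p_sLh_s+\nu_s\nabla\log g_s\cdot\nabla\log h_s .$$
By Lemma 4, $|\bar p_sLh_s|\lesssim\nu_s\,\beta/(t-s)$. Also $\nu_s\lesssim1$, because $\nu_s$ has mass one and $|\nabla\log\nu_s|\lesssim1$. Thus
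$$\|\nabla\cdot(\bar p_s\nabla h_s)\|_1+\|\bar p_sLh_s\|_\infty\lesssim a(s),$$
and Lemma 1 gives $\int\bar p_s|\nabla h_s|\lesssim\beta^da(s)$.

The part of the inner integral in (7) that contains $u_s$ is therefore $O(\beta^d\rho\bar u\,a(s))$. In the other part we integrate by parts and use $\operatorname{osc}\phi_s\lesssim\beta\rho$, which gives $O(\beta\rho\,a(s))$. Altogether,
$$\bar u\lesssim\beta^3\rho+\beta^{d+2}\rho\,\bar u .$$
For $\rho\le c\beta^{-d-2}$ the last term can be absorbed. ∎

### B.4 Proof of Lemma 3

We keep the notation of B.3. For large $C_0$, Lemma 2 applies, so $\bar u\lesssim\beta^3\rho$ and $\bar u\le\frac12$. Suppose first that $T>\beta$.

**Step 1: bounds on the stretch.** Any two values of $\bar p$ on $[0,T]$ are at $W_1$-distance at most $2\rho+C\beta\bar u\lesssim\beta^4\rho$. The transition density $P(x,y)=\kappa_\beta(x,y)\pi(y)$ satisfies $|\nabla_xP|\lesssim P\lesssim1$. So $x\mapsto P(x,\cdot)$ is $C$-Lipschitz into both $L^1$ and $L^\infty$. Apply this kernel to $\bar p_{t-\beta}-\bar p_{s-\beta}$ and use Lemma 2 again. This gives
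$$\|p_t-p_s\|_1+\|p_t-p_s\|_\infty\lesssim\beta^4\rho\qquad(s,t\in[\beta,T]).\tag{9}$$
Let $\bar I_t=\int\bar p_t|\nabla\log g_t|^2$. Since $|\nabla\log g_\beta|\lesssim1$,
$$\int_\beta^T\bar I_t\,dt=\mathrm{KL}(\bar p_\beta|\pi)-\mathrm{KL}(\bar p_T|\pi)\le\int(\bar p_\beta-\bar p_T)\log g_\beta\lesssim\beta^4\rho.\tag{10}$$

**Step 2: an averaged descent inequality.** Fix $s\in[\beta,T)$ and put $\tau=\min(s/\beta,\,T-s)$. For $t\in[s,s+\tau]$, define $\psi_t$ and $\mathcal H(t)$ by
$$-\nabla\cdot(\bar p_t\nabla\psi_t)=p_t-p_s,\qquad\mathcal H(t)=\frac12\int\bar p_t|\nabla\psi_t|^2 .$$
Lemma 1 with $b=\nabla\log\bar p_t$, together with (9), gives $\int\bar p_t|\nabla\psi_t|\lesssim\beta^{d+4}\rho$. Differentiating,
$$\mathcal H'=\int\psi_t\,\partial_tp_t-\frac12\int\partial_t\bar p_t\,|\nabla\psi_t|^2 .$$
By Lemma 4, the last term is at most $C\mathcal H/\tau$ in absolute value.

Equation (3) can be written as
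$$\partial_tp=\nabla\cdot\big(\bar p\,\nabla(u+\log g+\phi)\big)+\nabla\cdot\big(\bar p\,u\,\nabla(\log g+\phi)\big).$$
Up to a constant,
$$u+\log g+\phi=\mu[p_t]+(\Phi_t-\Phi[p_t])+\big(u-\log(1+u)\big).$$
The last two terms have oscillation $O(\beta\delta+\bar u^2)$. Therefore
$$\int\psi_t\,\partial_tp_t\le\int\mu[p_t](p_s-p_t)+C(\beta\delta+\bar u^2)\|p_t-p_s\|_1+\bar u\sqrt{2\bar I_t\mathcal H}+C\beta^{d+4}\rho^2\bar u .$$
Use Proposition 1(i) for the first term and (9) for the term with $\bar u^2$. Use Young's inequality for the terms with $\delta$ and $\bar I_t$. Since $d+9\ge10$, we obtain
$$\mathcal H'\le\frac{C_1}\tau\mathcal H+\mathcal F(p_s)-\mathcal F(p_t)-\frac14\|p_t-p_s\|_1^2+C\beta^2\delta^2+C\beta^{d+9}\rho^3+\bar u^2\tau\bar I_t .$$

Let $\varpi$ be the probability measure on $[s,s+\tau]$ with density proportional to $e^{-C_1(t-s)/\tau}$. This density is comparable to $1/\tau$. Integrate the last inequality against $\varpi$, and use $\mathcal H(s)=0$, $\mathcal H\ge0$ and (10). We get
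$$\int\Big[\mathcal F(p_t)+\tfrac14\|p_t-p_s\|_1^2\Big]\varpi(dt)\le\mathcal F(p_s)+\eta^2,\qquad\eta^2:=C_2(\beta^2\delta^2+\beta^{d+9}\rho^3),$$
with $C_2\ge1$. Since $x^2/4\ge\lambda x-\lambda^2$, every $\lambda\ge\eta$ satisfies
$$\int\Big[\mathcal F(p_t)+\lambda\|p_t-p_s\|_1\Big]\varpi(dt)\le\mathcal F(p_s)+2\lambda^2.\tag{11}$$

**Step 3: chaining.** Put $A(t)=\beta\log t-\log(T+1-t)$. This function is increasing, and $A(T)-A(\beta)\lesssim\beta^2$. If $s\le T-\beta$, then $A(t)-A(s)\ge\log\frac43$ for $t\ge s+\tau/2$. Indeed, the first term of $A$ gives this when $\tau=s/\beta$, and the second gives it when $\tau=T-s$.

Define on $[\beta,T]$ the continuous function
$$Q(t)=\mathcal F(p_t)+\lambda\|p_t-p_\beta\|_1-C_3\lambda^2A(t).$$
For large $C_3$, (11) and the triangle inequality give $\int Q\,d\varpi<Q(s)$ whenever $s\le T-\beta$. Hence $Q$ attains its minimum at some $s>T-\beta$. At that time $Q(s)\le Q(\beta)$, so
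$$\mathcal F(p_s)+\lambda\|p_s-p_\beta\|_1\le\mathcal F(p_\beta)+C\beta^2\lambda^2 .$$
On each of the intervals $[t',t'']=[0,\beta]$ and $[s,T]$, Proposition 1(iii) and $\lambda\ge\beta\delta$ give
$$\mathcal F(p_{t''})+(\lambda/\beta)W_1(p_{t'},p_{t''})\le\mathcal F(p_{t'})+\lambda^2 .$$
Adding the three inequalities and using Proposition 1(ii),
$$\mathcal F(p_T)+c_4(\lambda/\beta)\,W_1(p_0,p_T)\le\mathcal F(p_0)+C_4\beta^2\lambda^2 .$$
If $T\le\beta$, this inequality follows directly from Proposition 1(iii).

Finally take $\lambda=c_4\rho/(2C_4\beta^3)$. The hypotheses on $\rho$ give $\eta^2\le2C_2\rho^2/(C_0\beta^6)$, so $\lambda\ge\eta$ when $C_0$ is large. The lemma follows with $c_0=c_4^2/(4C_4)$. ∎

### B.5 Completion of the proof

Set $\rho=C_0\beta^4\delta$. Lemma 3 applies once $\beta\ge C_0^2$. Let $t_0=\beta$. Let $t_{j+1}$ be the first time after $t_j$ at which $W_1(p_t,p_{t_j})=\rho$ or $t=t_j+T_*$. The drift is bounded, so $p_t$ is uniformly continuous in $W_1$ and $t_j\to\infty$. Write $\mathcal E_j=\mathcal E(p_{t_j})$.

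If the stretch ends at distance $\rho$, Lemma 3 gives $\mathcal E_{j+1}\le\mathcal E_j-c_0\beta^{-4}\rho^2$.

Otherwise it has length $T=T_*$. In the notation of B.3, up to a constant,
$$\mu[p_T]=\log(1+u_T)+\log g_T+\Phi[p_T]-\Phi[p_0].$$
By (5), $\|g_T-1\|_\infty\le e^{-\beta}\|p_0-\pi\|_1$. By Proposition 1(ii),
$$\|\pi-p^*\|_1\le\operatorname{osc}(\Phi[p_0]-\Phi[p^*])\lesssim\beta^2\|p_0-p^*\|_1 .$$
Lemma 2 and Proposition 1(i) then give $\operatorname{osc}\mu[p_T]\lesssim\beta^3\rho+\beta^2e^{-\beta}\sqrt{\mathcal E_j}$. For large $\beta$ it follows that $\mathcal E_{j+1}\le\Gamma+\frac12\mathcal E_j$, where $\Gamma=C\beta^6\rho^2$.

In either case, $\mathcal E_j$ decreases by a fixed amount while it exceeds $4\Gamma$, and it stays at most $4\Gamma$ afterwards. Lemma 3 applied to $[t_j,t]$ gives $\mathcal E(p_t)\le\mathcal E_j+c_0\beta^{-4}\rho^2$ for $t\le t_{j+1}$. Hence
$$\limsup_{t\to\infty}\mathcal E(p_t)\lesssim\beta^6\rho^2\lesssim\beta^{14}\delta^2 .$$
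Proposition 1(i) and (ii) now give both claims. ∎

## C Proof of Theorem 2

We prove both parts together, taking $k=1$ in part (b). Choose $\alpha\in(\frac2{3k},\frac1k)$ and an integer $D\ge1$ such that
$$\alpha d\,(1-2^{-D})>d/k-\epsilon.\tag{12}$$
Let $J=1+4+\dots+4^D$, and set
$$m=\lfloor\beta^\alpha\rfloor,\qquad n=\Big\lfloor\frac{m^d}{200J}\Big\rfloor,\qquad H=\begin{cases}\log m&\text{in (a)},\\ c_1\beta&\text{in (b)}.\end{cases}$$
The constant $c_1\in(0,1]$ is chosen in C.6. For large $\beta$ we have $1\le H\le m^2$, and $H/n\to0$. Also fix
$$k_0=10J(k+4),\qquad N=8d+2k_0+3,\qquad M=N(D+2)+3d+1 .$$

We work with (3) on $X_m$. Constants may depend on $d,k,\epsilon$, but not on $\beta$. We write $\tilde O(A)$ for $O(A(\log m)^C)$. For a function of space and parameters, $f\prec A$ means that $f$ and each fixed partial derivative of $f$ are $\tilde O(A)$. Other notation is independent of Appendix B.

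### C.1 A cell

Fix the following smooth functions of $s\in[-8,8]$.

- $b$ is even, takes values in $[0,1]$, is supported in $\{2<|s|<6\}$, and equals $1$ on $\{3\le|s|\le5\}$.
- $\gamma$ is odd, is supported in $(-8,8)$, and equals $1$ on $[2,6]$.
- $\sigma_0$ is positive, even and nonconstant. The function $\sigma_0-1$ is supported in $\{3<|s|<5\}$, and $\sigma_0$ is symmetric about $4$ on $[3,5]$.
- $\zeta$ is supported in $(3,5)$ and symmetric about $4$, with $\int\zeta=0$ and $\int\zeta\sigma_0^{-2}\ne0$.

By the inverse function theorem there is a smooth $\varrho$ near $0$, with $\varrho(0)=0$, such that $\sigma_u=\sigma_0+\varrho(u)\zeta$ satisfies
$$\int(1/\sigma_u-1/\sigma_0)=u .$$
For $R\ge1$ and small $\xi,u$, define the cell profile
$$c(s;\xi,u)=R^{-b(s)}\sigma_u(s)+\xi\gamma'(s).$$
It is positive, because $R^{-b}\sigma_u=1$ wherever $\gamma'\ne0$. It equals $1$ near the ends of the cell, and its integral does not depend on $(\xi,u)$.

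Let $\xi$ and $u$ vary in time, and put $w=R\dot\xi$. Then
$$\jmath(s):=\int_{-8}^s\partial_tc=\frac1R\Big(w\,\gamma(s)+\dot u\,\varrho'(u)\int_{-8}^s\zeta\Big).\tag{13}$$

**Lemma 5.** *For all $w,\dot u$ and all small $\xi,u$, we have $\int_{-8}^8\jmath/c=wu$.*

*Proof.* The primitive of $\zeta$ is supported in $(3,5)$ and is odd about $4$, while $c$ is even about $4$ there. So the second term of (13) contributes nothing. When $u=0$, the profile is even, so $\int\gamma/c=0$. Changing $u$ affects only $(3,5)$, where $\gamma=1$ and $c=\sigma_u/R$. Hence $\int\gamma/c=Ru$. ∎

### C.2 A pump

A pump lives on $I=[-4,33n+4]$. Its *channel* is $[0,33n]$, and the two remaining intervals are its *reservoirs*. The channel consists of $n$ blocks, each made of two cells followed by a gap of length one.

The first cell of every block has parameters $(\xi_1,u_1)$, and the second has $(\xi_2,u_2)$. From now on $\xi$, $u$ and $w=R\dot\xi$ are vectors in $\mathbb R^2$. Outside the cells set $c=1$ and $\jmath=0$.

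Let $r$ be a smooth staircase on $I$ from $0$ to $1$. It rises by $1/n$ inside each gap, with a fixed monotone profile, and is constant elsewhere. Let
$$\omega=m^{-3d\vartheta_1-M\vartheta_2}$$
be symmetric about the midpoint of $I$. On the left half, $\vartheta_1$ and $\vartheta_2$ are fixed smooth monotone steps: $\vartheta_1$ rises from $0$ to $1$ on $[-1,0]$, and $\vartheta_2$ falls from $1$ to $0$ on $[-3,-2]$. Define the probability density
$$P(s;\xi,u,v)=\omega(s)\,c(s;\xi,u)\,e^{vr(s)}/Z(v).$$
The normalization $Z$ depends only on $v$, because $\omega$ and $r$ are constant on each cell.

The integral of $\omega$ over either reservoir is the same number in $[1,4]$. Consequently $Z(v)\ge1+e^v$, and
$$P(\text{channel})=O(m^{-2d}),\qquad P(\text{right reservoir})=\frac{e^v}{1+e^v}+O(m^{-2d}).\tag{14}$$

**Lemma 6.** *Let $1\le R\le m^C$ and fix $v_0$. Let $\xi,u,v$ be smooth functions of time, with $w,u,\xi,\dot u$ small and $|v|\le2H$. Then $\partial_tP=(P'+P\varphi')'$ on $I$, where*
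$$\varphi=-\log P(s;0,0,v_0)+G+\big(n\,w\cdot u-(v-v_0)\big)r+\dot v\,Y.\tag{15}$$
*Here $G=G(s;w,u,\xi,\dot u)\prec1$. It vanishes on the reservoirs, and it vanishes identically when its parameters are zero. Also $Y=Y(s;\xi,u,v)\prec m^{4d}R$.*

*Proof.* The equation holds if $\varphi'=-(\log P)'+P^{-1}\int_{-4}^s\partial_tP$. With $\bar r=\int rP=Z'/Z$, we have
$$\frac1P\int_{-4}^s\partial_tP=\frac\jmath c+\dot v\,Y',\qquad\text{where}\quad Y':=\frac1P\int_{-4}^s(r-\bar r)P,\quad Y(0):=0 .$$
This gives (15), up to a function of time, with
$$G=-\log\frac{c(s;\xi,u)}{c(s;0,0)}+\int_0^s\frac\jmath c-n\,(w\cdot u)\,r(s).$$
By Lemma 5, the integral increases by $w\cdot u$ across each block, and the last term cancels this increase. So $G$ repeats from block to block and vanishes near the ends of every block. Since $\log c\prec1$ and $1/(Rc)\prec1$, formula (13) gives $G\prec1$.

To bound $Y$, use antisymmetry to write
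$$Y'(s)=\iint_{s'<s<s''}\big(r(s')-r(s'')\big)\frac{(\omega c)(s')\,(\omega c)(s'')}{(\omega c)(s)}\,\frac{e^{v(r(s')+r(s'')-r(s))}}{Z(v)}\,ds'ds''.$$
As $r$ is monotone, the coefficient of $v$ lies in $[0,1]$, so the last factor is at most $1$. Moreover $\int_I\omega c\lesssim1$.

On $[-2,33n+2]$ we have $1/(\omega c)\lesssim m^{3d}R$. On the two remaining intervals, monotonicity of $\omega$ gives $|Y'|\lesssim1$. Hence $|Y'|\lesssim m^{3d}R$ on $I$.

Derivatives in $\xi,u,v$ multiply the integrand by bounded factors. Derivatives in $s$ are controlled by $Y''=r-\bar r-Y'(\log P)'$, since $(\log P)'\prec1$. Integrating over $I$ costs a factor $O(m^d)$. ∎

We call $w_1,w_2,u_1,u_2$ the four *inputs* of the pump.

### C.3 The cascade

Take one pump for each node of a rooted tree of depth $D$ in which every non-leaf has four children. Number the nodes $\nu=0,\dots,J-1$, with root $0$. Give the root mass $\lambda_0=\frac34$ and every other node mass $\lambda_\nu=1/(4(J-1))$.

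Assign the four children of a node to its four inputs. Let $z_\nu(t)$ be the input of the parent to which $\nu$ is assigned, and put $z_0=0$. We shall arrange that
$$\lambda_\nu\Big(\frac{e^{v_\nu}}{1+e^{v_\nu}}-\frac12\Big)=z_\nu\quad(\nu\ne0),\qquad\qquad n\,w_\nu\cdot u_\nu=v_\nu-v_\nu(0)+z_\nu\quad(\text{all }\nu).\tag{16}$$
The first equation says that the reservoirs of a child record one input of its parent. The second makes the coefficient of $r$ in (15) equal to $z_\nu$.

Define amplitudes by $a_0=\sqrt{H/n}$ and $a_{i+1}=\sqrt{a_i/n}$. Then $na_i=(Hn)^{2^{-i-1}}$, so $1/n\le a_i\le a_0=o(1)$. By (12), in both (a) and (b),
$$\delta_0:=a_0^2+a_D\lesssim Hm^{-d(1-2^{-D})}=o(\delta),\qquad\delta_0\ge m^{-d}.\tag{17}$$

Define time scales $\tau_i=m^{N(D+1-i)}$ for $-1\le i\le D$. Put $T=2\tau_{-1}$, $t_0=\tau_{-1}$ and $t_{i+1}=t_i-\tau_i$. All the $t_i$ are positive. A pump at depth $i$ uses $R=\tau_i/a_i$.

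Let the root's parameter $v$ equal $-H$ until time $t_0$ and then rise smoothly to $H$ at time $T$, with $|\dot v|\lesssim H/\tau_{-1}$. We now proceed down the tree. At depth $i$, suppose that $B=v-v(0)+z$ has been defined, vanishes for $t\le t_i$, and satisfies
$$|B|\lesssim na_i^2,\qquad|\dot B|\lesssim na_i^2/\tau_{i-1}.$$
This holds at the root. Let $\eta_i$ be a fixed smooth step, rescaled to rise from $0$ to $1$ on $[t_{i+1},t_i]$. Set
$$\xi=a_i^2\,\eta_i(t)\Big(\sin\frac t{\tau_i},\,-\cos\frac t{\tau_i}\Big),\qquad u=\frac{B(t)}{na_i}\Big(\cos\frac t{\tau_i},\,\sin\frac t{\tau_i}\Big).$$
For $t\ge t_i$ we have $w=a_i(\cos(t/\tau_i),\sin(t/\tau_i))$, and for $t\le t_i$ we have $u=0$. Thus $n\,w\cdot u=B$ at all times. Furthermore,
$$|w|,|u|\lesssim a_i,\qquad|\xi|\le a_i^2,\qquad|\dot w|,|\dot u|\lesssim a_i/\tau_i\le a_i^2.\tag{18}$$

The first equation of (16) now defines $v_\nu$ for each child. It vanishes for $t\le t_{i+1}$, with $|v_\nu|\lesssim a_i$ and $|\dot v_\nu|\lesssim a_i/\tau_i$. Since $a_i=na_{i+1}^2$, the induction continues.

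Every pump has $\xi=u=0$ near time $0$. Every pump at depth $i$ satisfies $|v|\le H$ and $|\dot v|\lesssim H/\tau_{i-1}$.

### C.4 Placing the pumps in the torus

Let $\mathbf e=(1,m,\dots,m^{d-1})$ and $\Lambda=m|\mathbf e|\ge m^d$. Consider the map
$$(s,x_\perp)\mapsto s\,\mathbf e/|\mathbf e|+x_\perp\in X_m,\qquad s\in\mathbb R/\Lambda\mathbb Z,\quad x_\perp\perp\mathbf e,\quad|x_\perp|\le\tfrac14 .$$
It is a local isometry, and we claim that it is injective. Suppose $\tau\mathbf e+y=mj$ with $j\in\mathbb Z^d$, $y\perp\mathbf e$ and $|y|\le\frac12$. Then
$$m|j_{i+1}-mj_i|=|y_{i+1}-my_i|<m .$$
So $j=j_1\mathbf e$, which forces $y=0$ and $\tau\in m\mathbb Z$. This proves the claim. When $d=1$ the variable $x_\perp$ is absent.

Place pump $\nu$ on the translate of $I$ by $\nu\Lambda/J$, and use its own coordinate $s$. The *tubes* $I\times\{|x_\perp|\le\frac14\}$ are disjoint. The *core* of a tube is $[-3,33n+3]\times\{|x_\perp|\le\frac18\}$. We use the words channel and reservoir also for the corresponding parts of a tube.

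Let $\omega_\perp\propto m^{-M\vartheta_3}$ be a probability density on the cross-section. Here $\vartheta_3$ is a fixed smooth function with values in $[0,1]$, equal to $0$ for $|x_\perp|\le\frac1{16}$ and to $1$ for $|x_\perp|\ge\frac18$. On tube $\nu$ put
$$P_\nu(t)=\lambda_\nu\,P(s;\xi_\nu,u_\nu,v_\nu)\,\omega_\perp(x_\perp).$$
Outside the core, $P_\nu\lesssim m^{-M}$ and $|\nabla P_\nu|=\tilde O(m^{-M})$.

Choose cutoffs $\chi_\nu,\tilde\chi_\nu$ with values in $[0,1]$ and bounded derivatives, supported inside the tube. Let $\tilde\chi_\nu=1$ on the core and $\chi_\nu=1$ near the support of $\tilde\chi_\nu$.

We also need a background potential $h\ge0$. In (a), let $h=0$. In (b), put $l_0=33n/|\mathbf e|$, so that $m\lesssim l_0\le m/(6J)$. Consider the tent function of $x_1$ that rises from $0$ to $H$ on $[0,l_0]$, falls to $0$ on $[l_0,2l_0]$, and vanishes elsewhere. Let $h$ be its mollification at unit scale. On tube $\nu$ we have $x_1=\nu m/J+s/|\mathbf e|+O(1)$. Hence in (b), $h$ vanishes on all tubes except the root's, and
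$$|\nabla h|\lesssim H/m\ \text{ on }X_m,\qquad|h-Hr|\lesssim H/m\ \text{ on the root tube}.\tag{19}$$

Define
$$\Phi^\circ=-\sum_\nu\chi_\nu\log P_\nu(0)+\Big(1-\sum_\nu\chi_\nu\Big)(h+M\log m),\qquad\pi\propto e^{-\Phi^\circ},$$
$$\Phi_t=\Phi^\circ+\sum_\nu\chi_\nu\,\big(G_\nu+z_\nu r+\dot v_\nu Y_\nu\big).\tag{20}$$
Since $v(0)=-H$ at the root and $v(0)=0$ elsewhere,
$$\Phi^\circ-\Phi^{\rm main}\prec1,\qquad\text{where }\Phi^{\rm main}:=\chi_0Hr+(1-\chi_0)h.\tag{21}$$

Let $\hat p_t=\sum_\nu\tilde\chi_\nu P_\nu(t)$. The function $e^{-\Phi^\circ}$ equals $P_\nu(0)$ on the cores and is $O(m^{-M})$ elsewhere. Thus $\|\pi-\hat p_0\|_1\lesssim m^{d-M}$.

By Lemma 6 and (16), $P_\nu$ solves the Fokker–Planck equation with potential $\Phi_t$ exactly near the support of $\tilde\chi_\nu$. The residual of $\hat p_t$ therefore comes only from derivatives of the $\tilde\chi_\nu$, and it has $L^1$ norm $\tilde O(m^{d-M})$.

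Let $p_t$ solve the linear equation with the prescribed potential (20). This equation contracts $L^1$, and $Tm^{d-M}=2m^{-2d-1}$. Hence, for large $\beta$,
$$\|p_0-\pi\|_1\le m^{-2d}\quad\Longrightarrow\quad\|p_t-\hat p_t\|_1\le2m^{-2d}\ \text{ for }0\le t\le T.\tag{22}$$

### C.5 The payoff

It remains to produce (20) from a nearly exact best response. For $\nu\ne0$ with parent $\nu'$, define the time-independent function
$$f_\nu=\chi_\nu\,r+\chi_{\nu'}\,\frac{\partial G_{\nu'}}{\partial z_\nu}(s;0).$$
Then $f_\nu\prec1$. Within the cores, $f_\nu$ equals $1$ on the right reservoir of $\nu$ and $0$ on every other reservoir. Write
$$\Phi_t=\Phi^\circ+\sum_{\nu\ne0}z_\nu(t)f_\nu+\Psi(\cdot,\theta(t)).\tag{23}$$
Here $\theta\in\mathbb R^{10J}$ lists, for each pump at each depth $i$, the normalized parameters
$$w/a_i,\quad u/a_i,\quad\xi/a_i^2,\quad\dot u/a_i^2,\quad v/H,\quad\tau_{i-1}\dot v/H .$$
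By C.3, $\theta(t)$ stays in a fixed compact subset of a fixed open box. The sides of the box in the directions $v/H$ can be taken to be $(-2,2)$. For large $\beta$, the function $\Psi$ is defined on the whole box. It is a sum of three kinds of terms, each multiplied by its cutoff.

1. For a non-leaf, $G$ minus its linear part in the four inputs. By Taylor's theorem this is $\prec a_i^2\le a_0^2$ as a function of $(x,\theta)$.
2. For a leaf, all of $G$. This is $\prec a_D$.
3. The terms $\dot vY$. Since $R\le m^d\tau_i$, these are $\tilde O(m^{5d+2-N})$, as are their $x$-derivatives. Each $\theta$-derivative costs at most a further factor $H\le m^2$, up to logarithms. By the choice of $N$, they remain $O(m^{-3d})$ after up to $k_0$ derivatives in $\theta$.

Terms of the first two kinds are supported in the channels.

Multiply $\Psi$ by a fixed cutoff in $\theta$ that equals $1$ on the compact subset. Expand the product in a real Fourier series on the box, ordered by the size of the frequency. This gives
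$$\Psi(x,\theta(t))=\sum_{l\ge1}g_l(t)\Psi_l(x),\qquad|g_l|\le1 .$$
For $l\ge2$, the $l$-th frequency has size $\gtrsim l^{1/(10J)}$. Integrating by parts $k_0$ times, we obtain
$$\|\Psi_l\|_{C^k}\le l^{-k-4}\,\tilde O(\delta_0),\qquad|\Psi_l|\lesssim l^{-k-4}m^{-3d}\ \text{ outside the channels}.\tag{24}$$
For fixed $\beta$, every $C^j$ norm of $\Psi_l$ decays faster than any power of $l$. The series for $\tilde K$ below is therefore smooth.

Let $\psi_l(y)=\sqrt2\cos(2\pi ly_1)$, and write $\bar f=f-\int f\,d\pi$. Define
$$\tilde K(x,y)=\Phi^\circ(x)+\sum_{\nu\ne0}\bar f_\nu(x)\psi_\nu(y)+\delta_0^{-1}\sum_{l\ge1}l^2\,\bar\Psi_l(x)\psi_{J+l}(y),$$
$$q_t(y)=1+\sum_{\nu\ne0}z_\nu(t)\psi_\nu(y)+\delta_0\sum_{l\ge1}l^{-2}g_l(t)\psi_{J+l}(y).$$
For large $\beta$, $q_t$ is a probability density. By orthonormality and (23), $\int\tilde K(\cdot,y)q_t(y)\,dy$ equals $\Phi_t$ up to a constant.

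The response $q[\pi]$ is uniform, and $\Phi[\pi]=\Phi^\circ$. Hence $p^*=\pi$.

Now assume $\|p_0-p^*\|_1\le m^{-2d}$. By (14) and (22), both $p_t$ and $\pi$ put all but $O(m^{-2d})$ of their mass in the reservoir parts of the cores. The first equation of (16) and the bounds (24) then give
$$\int\bar f_\nu\,p_t=z_\nu(t)+\tilde O(m^{-2d}),\qquad\delta_0^{-1}l^2\Big|\int\bar\Psi_l\,p_t\Big|\le l^{-2}\,\tilde O(m^{-2d}).$$
Consequently
$$q[p_t]\propto\exp\Big(\sum_{\nu\ne0}z_\nu\psi_\nu+\tilde O(m^{-2d})\Big).$$
Since $z_\nu^2\lesssim a_0^2\le\delta_0$, it follows that $q[p_t]=1+\sum_{\nu\ne0}z_\nu\psi_\nu+O(\delta_0)$ uniformly. By (17),
$$|q_t/q[p_t]-1|\le C\delta_0\le\delta\qquad(0\le t\le T).$$
So $(p_t,q_t)$ is a $\delta$-inexact trajectory on $[0,T]$.

### C.6 Completion of the proof

The payoff on the original torus is $K(x,y)=\beta^{-1}\tilde K(mx,y)$. By (21) and (24),
$$\|\tilde K-\Phi^{\rm main}\|_{C^k}=\tilde O(1).\tag{25}$$
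In (a) we have $\Phi^{\rm main}\prec1$, so $\|K\|_{C^k}=\tilde O(m^k/\beta)\to0$.

In (b) we have $0\le\Phi^{\rm main}\le H$, and (19) gives $|\nabla\Phi^{\rm main}|\lesssim H/m$. Thus $\|K\|_{C^1}\le Cc_1+o(1)$, with $C$ independent of $c_1$. Fix $c_1$ so that $Cc_1\le\frac12$.

By (14) and (22), the core part of the root's right reservoir has mass $o(1)$ under $p^*$ and mass $\frac34-o(1)$ under $p_T$. Therefore
$$\|p_T-p^*\|_1\ge\tfrac32-o(1)\ge1 .$$
In (b), $\Phi^{\rm main}$ is nonnegative, equals $H=c_1\beta$ on that set, and vanishes on the core part of the root's left reservoir. By (25), every $q$ satisfies
$$\mathrm{NI}(p_T,q)\ge\tfrac34c_1-o(1)\ge\tfrac12c_1 .$$
In the original time variable this happens at time $\beta T/m^2$, which is polynomial in $\beta$.

Start from $p_0=p^*$ and run this construction on $[0,T]$. Then follow the exact QSWGF. It converges weakly to $p^*$ by the theorem of Ma and Ying. The convergence also holds in $L^1$, since parabolic regularity makes the densities uniformly bounded and equicontinuous for fixed $\beta$. Once $\|p_t-p^*\|_1\le m^{-2d}$, replay the same path $q_t$ for another time $T$. By (22), all the estimates above apply again. Repeating this indefinitely proves both parts of the theorem. ∎
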